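# Bias-corrected nonlinear and additive functional principal component analysis: the exact minimax rate for Lipschitz kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Li showed that, for bounded Lipschitz kernels, the covariance operator of nonlinear additive functional principal component analysis can be estimated from $n$ smoothed curves at the rate $\delta_n+n^{-1/2}$, where $\delta_n$ is the error of one smoothed curve. If the curves have smoothness $s$ and are measured with noise at $m$ points, then $\delta_n$ is at best $m^{-s/(2s+1)}$. We show that, with no further condition on the kernel, a bias correction replaces $\delta_n$ by $(m^2\log^3n)^{-s/(4s+1)}$ whenever $m$ grows polynomially in $n$. The new rate is minimax over this class of kernels, including the power of the logarithm. It cannot be reached by substituting individually smoothed curves into the kernel. The results cover vector-valued functions, regular and random time points, and Hölder kernels such as the Laplace kernel.

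*AMS subject classifications:* 46E22, 62C20, 62H25, 62R10

*Keywords:* Bias correction; Functional data analysis; Minimax rate; Principal component analysis; Reproducing kernel Hilbert space

## 1. Introduction

Functional data are recorded at finitely many time points, and usually with error. A nonlinear method, however, takes whole curves as its input. It is therefore customary to smooth each curve first and to treat the result as the curve itself.

Kernel principal component analysis [18] extracts nonlinear features as the eigenfunctions of a covariance operator on a reproducing kernel Hilbert space (RKHS). Song and Li [19] carried it over to vector-valued random functions through the nested Hilbert spaces of [14], and called the method nonlinear additive functional principal component analysis (NAFPCA). Let $\Sigma_{XX}$ be its covariance operator, and let $\hat\Sigma_{XX}$ be the sample version computed from curve estimates with $E\|\hat X_a-X_a\|=O(\delta_n)$. Theorem 5 of [19] states that, for scalar-valued curves and a bounded kernel with a Lipschitz feature map,

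$$\|\hat\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}=O_P(\delta_n+n^{-1/2}).\tag{1}$$

For curves of Sobolev smoothness $s$ with $m$ noisy measurements each, the best possible $\delta_n$ is $m^{-s/(2s+1)}$ [23]. From now on, $\delta_n$ denotes this number.

Reconstructed curves are used in the same way in nonlinear regression [17] and two-sample testing [25], and we know of no better rate than (1) under the same conditions on the kernel. Minimax theory is available for the mean, the covariance function and linear principal components [5, 9, 26], all of which are determined by two moments. It is also available for kernel embeddings of noise-free data [21]. Kernel methods for noisy data are developed in [24], where distributions are compared after convolution with the noise.

In this paper, we construct an estimator $\check\Sigma_{XX}$ that satisfies, under the kernel conditions of [19] and a standard measurement model,

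$$E\|\check\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}=O(r_n+n^{-1/2}),\qquad r_n=(m^2\log^3n)^{-s/(4s+1)},\tag{2}$$

and we prove a matching lower bound. The number of measurements per curve needed for the root-$n$ rate falls from $n^{1+1/(2s)}$ to $n^{1+1/(4s)}(\log n)^{-3/2}$. For $s=1$, the term $m^{-1/3}$ in (1) becomes $m^{-2/5}(\log n)^{-3/5}$.

The gain comes from the nesting of the two spaces, which is part of the definition of NAFPCA but is not used in the proof of (1). A nested kernel sees a curve only through inner products. Gaussian noise of level $\sigma$ in $K$ coordinates has length about $\sigma K^{1/2}$, but its squared length is predictable to within $(\sigma K^{1/4})^2$. The difficulty is to exploit this for an entire operator when the feature map need not be differentiable.

Several ingredients have earlier sources. El Karoui [8] used the predictability of the noise length to study kernel matrices. The rate $m^{-2s/(4s+1)}$ is that of estimating the $L_2$-norm of a single function [13], and the pairing of smooth approximation with moment matching comes from [4, 13]. For general Hölder functionals of one Gaussian mean, Koltchinskii and Zhilova [11] showed that the full noise length governs the risk; our Theorem 4(ii) is an analogue of their lower bound. We also use Stefanski's imaginary noise [20] and a dyadic splitting modeled on the paraproduct [2]. A mixing distribution is fitted through low-dimensional projections, in the spirit of [6].

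Section 2 analyzes the bias caused by noise at the population level. Section 3 defines the estimator. Section 4 gives the upper and lower bounds, and Section 5 lists what remains open.

## 2. Population-level development

Let $\mathscr H=L_2[0,1]^p$, with $p$ fixed, and let $X=(X^1,\dots,X^p)$ be a random element of $\mathscr H$. Let $\kappa_i$ be a positive definite kernel on $L_2[0,1]$ with RKHS $\mathfrak M_i$, and put

$$\mathfrak M=\oplus_{i=1}^p\mathfrak M_i,\qquad\phi(x)=(\kappa_1(\cdot,x^1),\dots,\kappa_p(\cdot,x^p)).$$

The principal components of NAFPCA are given by the eigenfunctions of

$$\Sigma_{XX}=E[\phi(X)\otimes\phi(X)]-E\phi(X)\otimes E\phi(X).$$

**Assumption 1.** For some $\nu\in(0,1]$ and $L<\infty$:

1. (nesting) $\kappa_i(f,g)=\rho_i(\langle f,f\rangle,\langle f,g\rangle,\langle g,g\rangle)$ for some function $\rho_i$;
2. (boundedness) $\|\phi(x)\|\le L$ for all $x$;
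3. (Hölder) $\|\phi(x)-\phi(y)\|\le L\|x-y\|^\nu$ for all $x,y$.

With $\nu=1$, these are equation (3) of [19] and the two kernel conditions of its Theorem 5. The Laplace kernel $\exp(-\|f-g\|)$, which that theorem excludes, has $\nu=1/2$. In this section, constants $C$ depend only on $p,L,\nu$ and may change from line to line.

Let $\Phi(x)=(\phi(x),\phi(x)\otimes\phi(x))$, with the Hilbert–Schmidt norm on the second entry. This Hilbert-valued map is bounded and $\nu$-Hölder. Moreover,

$$\langle\Phi(x),\Phi(y)\rangle=\langle\phi(x),\phi(y)\rangle+\langle\phi(x),\phi(y)\rangle^2.$$

Fix a subspace of $L_2[0,1]$ of dimension $K\ge2$, identify it isometrically with $\mathbb R^K$, and let $V=(\mathbb R^K)^p\subset\mathscr H$. Let $Z$ be standard normal in $V$. For $\sigma>0$ and $\ell\ge1$, define

$$H=\sigma K^{1/2},\qquad h=\sigma(K+\ell)^{1/4}\ell^{-3/4}.\tag{3}$$

Then $h\le H$, $H/h\le K^{1/4}\ell^{3/4}$ and $H\sigma\le\ell^{3/2}h^2$. The bias caused by the noise $\sigma Z$ is described by

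$$\Psi(x)=\Phi(x)-E\Phi(x+\sigma Z),\qquad\psi(x,y)=\langle\Psi(x),\Psi(y)\rangle,\qquad x,y\in V.\tag{4}$$

The map $\Psi$ is $\nu$-Hölder with constant $C$, and $\|\Psi\|\le CH^\nu$. By nesting and the rotation invariance of $Z$, the kernel $\psi$ is unchanged when an element of $O(K)^p$ acts on both arguments.

We first show that noise can be removed from band-limited functions with an axis of symmetry, down to the scale $h$. Write $y^i=(y^i_1,y^i_\perp)\in\mathbb R\times\mathbb R^{K-1}$, and let $\operatorname{Lip}(g)$ be the Lipschitz constant of $g$.

**Lemma 1.** *Let $u\ge h$. Let $F:(\mathbb R^2)^p\to[-1,1]$ be continuous and even in the second coordinate of each pair, with Fourier transform supported in the ball of radius $1/u$. Put $f(y)=F(y_1^1,\|y_\perp^1\|,\dots,y_1^p,\|y_\perp^p\|)$. Then there is $g:V\to\mathbb R$ such that*

$$\sup_{y\in V}|Eg(y+\sigma Z)-f(y)|\le e^{-u^2/h^2},\qquad\operatorname{Lip}(g)\le e^{C\ell}(u^{-1}+Hu^{-2}).$$

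**Proof of Lemma 1.** By the Paley–Wiener theorem for bounded functions [15, Chapter 3], $F$ extends to an entire function on $\mathbb C^{2p}$ with $|F(w)|\le\exp(u^{-1}\sum_k|\operatorname{Im}w_k|)$. For $\zeta\in(\mathbb C^K)^p$, let

$$w(\zeta)=(\zeta^1_1,v_1,\dots,\zeta^p_1,v_p),\qquad v_i^2=\sum_{k\ge2}(\zeta^i_k)^2,\qquad T(\zeta)=\sum_{k=1}^{2p}|\operatorname{Im}w_k(\zeta)|.$$

The power series of $F$ contains only even powers of each $v_i$. Hence the choice of square roots is immaterial, and $f(\zeta)=F(w(\zeta))$ is entire with $|f|\le e^{T/u}$.

Let $W=Z+\mathrm iZ'$, where $Z'$ is an independent copy of $Z$, and take $\zeta=y+\sigma W$. The variable $f(\zeta)$ is integrable because $T(\zeta)\le C\|\zeta\|$. Since $e^{\mathrm i\vartheta}W$ has the law of $W$ for every real $\vartheta$, the mean value property gives $Ef(\zeta)=f(y)$.

We next bound $T=T(\zeta)$. After a real rotation of the last $K-1$ coordinates, which preserves the law of $W$,

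$$v_i^2=(\|y^i_\perp\|+\sigma W^i_2)^2+\sigma^2\sum_{k\ge3}(W^i_k)^2.$$

The function $q\mapsto(|q|-\operatorname{Re}q)/2$ is subadditive, is at most $|q|$, and equals $(\operatorname{Im}v)^2$ at $q=v^2$. Therefore

$$(\operatorname{Im}v_i)^2\le\sigma^2(\operatorname{Im}W_2^i)^2+\sigma^2\Big|\sum_{k\ge3}(W^i_k)^2\Big|.$$

The summands are independent, centered and subexponential. By Bernstein's inequality [3, Theorem 2.10],

$$P\big[T>C_1\sigma\{\xi(K+\xi)\}^{1/4}\big]\le Ce^{-\xi},\qquad\xi\ge1.$$

Taking $\xi=\ell\lambda^2$, we obtain, uniformly in $y$,

$$P(T>C_1\lambda h\ell)\le Ce^{-\ell\lambda^2},\qquad\lambda\ge1.\tag{5}$$

Integration of (5) gives $Ee^{2T/h}\le e^{C\ell}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. For a constant $C_2\ge\max(C_1,1)$, define

$$\tilde F(w)=\operatorname{Re}F(w)\prod_{k=1}^{2p}\chi\Big(\frac{\operatorname{Im}w_k}{C_2u\ell}\Big),\qquad g(y)=E\tilde F(w(y+\mathrm i\sigma Z')).$$

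By the Cauchy–Schwarz inequality and (5),

$$|Eg(y+\sigma Z)-f(y)|\le E\big[e^{T/h}1\{T>C_2u\ell\}\big]\le\exp\Big(C\ell-\frac{C_2^2\ell u^2}{2C_1^2h^2}\Big),$$

where $C$ does not depend on $C_2$. A large $C_2$ gives the first assertion.

Within distance $Cu$ of the support of the cutoff, we have $|F|\le e^{C\ell}$. By Cauchy's estimates, the real derivatives of $\tilde F$ of orders one and two are bounded by $e^{C\ell}/u$ and $e^{C\ell}/u^2$. As $\tilde F$ is even in $v_i$, it follows that

$$|\nabla_{v_i}\tilde F|\le e^{C\ell}\min(u^{-1},|v_i|u^{-2}).$$

Now fix $Z'$ and put $\zeta=y+\mathrm i\sigma Z'$. The function $y\mapsto\tilde F(w(\zeta))$ is smooth, because the cutoff in $v_i$ equals 1 near $v_i=0$. We have

$$\|\zeta^i_\perp\|^2=\operatorname{Re}(v_i^2)+2\sigma^2\|Z_\perp'^{\,i}\|^2.$$

Thus, on the dense set where no $v_i$ vanishes,

$$|\nabla_yv_i|\le\|\zeta^i_\perp\|/|v_i|\le1+\sqrt2\,\sigma\|Z'\|/|v_i|.$$

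The chain rule bounds the gradient of $\tilde F(w(\zeta))$ by $e^{C\ell}(u^{-1}+\sigma\|Z'\|u^{-2})$ on this set, and hence everywhere. Taking the expectation over $Z'$ proves the second assertion. □

Replacing $\psi(x,\cdot)$ directly by a band-limited approximation would not be accurate enough. We need an error of order $h^{2\nu}$, although $\psi$ is only known to be $\nu$-Hölder in each argument. The next lemma obtains this by sharing the smoothing between the two arguments.

**Lemma 2.** *Under Assumption 1, there are functions $g_x:V\to\mathbb R$, $x\in V$, and a constant $C_*$ such that*

$$\operatorname{Lip}(g_x)\le M:=e^{C_*\ell}(\log K)\,h^{2\nu}/\sigma,$$

*and such that $G(x,y)=Eg_x(y+\sigma Z)$ satisfies*

$$\sup_{x,y\in V}|\psi(x,y)-G(x,y)-G(y,x)|\le Ch^{2\nu}.$$

**Proof of Lemma 2.** Let $V_2=(\mathbb R^2)^p\subset V$ be spanned by the first two coordinates of each component. Let $\eta$ be a real radial Schwartz function on $V_2$ with integral 1 and with Fourier transform supported in the unit ball. Put $\eta_u=u^{-2p}\eta(\cdot/u)$ and $u_j=2^jh$, and let $J\ge0$ be the least integer with $u_J\ge H$. On $V_2$, define

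$$\Psi_j=\Psi-\Psi*\eta_{u_j}\quad(0\le j\le J),\qquad\Psi_{J+1}=\Psi.$$

The Hölder property and the bound $\|\Psi\|\le CH^\nu$ give $\|\Psi_j\|\le Cu_j^\nu$ for all $j\le J+1$. For $0\le j\le J$, let

$$A_j(x,y)=\tfrac12\langle\Psi_{j+1}(x)+\Psi_j(x),\ \Psi_{j+1}(y)-\Psi_j(y)\rangle.$$

Then $|A_j|\le Cu_j^{2\nu}$, and the Fourier transform of $A_j(x,\cdot)$ is supported in the ball of radius $1/u_j$. Also,

$$A_j(x,y)+A_j(y,x)=\langle\Psi_{j+1}(x),\Psi_{j+1}(y)\rangle-\langle\Psi_j(x),\Psi_j(y)\rangle.$$

Summing over $j$, we get

$$\Big|\psi(x,y)-\sum_{j=0}^J\{A_j(x,y)+A_j(y,x)\}\Big|\le\sup\|\Psi_0\|^2\le Ch^{2\nu}.\tag{6}$$

Each $A_j$ is a linear combination of convolutions of $\psi$ with radial functions, so it is invariant under $O(2)^p$. Every pair in $V\times V$ can be moved into $V_2\times V_2$ by $O(K)^p$, and its image is unique up to $O(2)^p$. Hence $A_j$ has a unique invariant extension to $V\times V$, and (6) continues to hold there.

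Fix $x\in V$, and choose orthonormal coordinates in which each $x^i$ lies on the first axis. By invariance, $A_j(x,\cdot)/(Cu_j^{2\nu})$ has the form of $f$ in Lemma 1, with $u=u_j$. Evenness holds because reflections of the second coordinates fix $x$. Apply Lemma 1, multiply back by $Cu_j^{2\nu}$, and let $g_x$ be the sum over $j$ of the resulting functions. Then

$$\Big|G(x,y)-\sum_jA_j(x,y)\Big|\le Ch^{2\nu}\sum_{j\ge0}4^{j\nu}e^{-4^j}\le Ch^{2\nu}.$$

Since $h\le u_j<2H$ and $\nu\le1$,

$$\operatorname{Lip}(g_x)\le e^{C\ell}H\sum_{j=0}^Ju_j^{2\nu-2}\le e^{C\ell}(J+1)Hh^{2\nu-2}.$$

Finally, $J+1\le C\log(K\ell)$ and $H/h^2\le\ell^{3/2}/\sigma$. □

## 3. Sample-level implementation

### 3.1. Measurement model

Some assumption on how the errors arise is needed to improve (1), since a common shift of all the $\hat X_a$ could not be detected. We observe the time points $t^i_{a1}\le\dots\le t^i_{am}$ and

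$$Y^i_{aj}=X^i_a(t^i_{aj})+\tau\varepsilon^i_{aj},\qquad a\in\{0,\dots,n\},\ i\in\{1,\dots,p\},\ j\in\{1,\dots,m\}.\tag{7}$$

Subject 0 serves only to estimate $\tau$, and $E_n$ denotes the average over $a\in\{1,\dots,n\}$. Let $\|\cdot\|_s$ be the norm of the Sobolev space $W_2^s[0,1]^p$.

**Assumption 2.** The curves, time points and errors are mutually independent. For fixed $R>0$ and $\alpha,c_0\in(0,1)$:

1. (curves) the $X_a$ are i.i.d. with law in $\mathcal P=\{P:E_P\|X\|_s^2\le R^2\}$, where $s\nu>1/2$;
2. (schedule) $n^\alpha\le m\le n^{1/\alpha}$, and either $t^i_{aj}=j/m$, or the time points are sorted independent draws from a density with values in $[c_0,1/c_0]$;
3. (errors) $\tau\in[c_0,1/c_0]$, and the $\varepsilon^i_{aj}$ are i.i.d. with mean 0 and variance 1. Either they are normal, or $s>3/4$ and their moment generating function is finite near 0.

For $\nu=1$, the condition on $s$ is just the one that makes point evaluation continuous. The noise level, the error law and the density of the time points need not be known.

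### 3.2. Estimation of the curves

Following [16], let $\hat\tau$ be the point of $[c_0,1/c_0]$ nearest to

$$\Big\{\frac1{2(m-1)}\sum_{j<m}(Y^1_{0,j+1}-Y^1_{0j})^2\Big\}^{1/2}.$$

Let $K$ be a multiple of $\lceil s\rceil$, and divide $[0,1]$ into $K/\lceil s\rceil$ equal intervals. For the subspace in Section 2, take the piecewise polynomials of degree less than $s$. Let $B(t)\in\mathbb R^K$ be its orthonormal basis of rescaled Legendre polynomials.

For one component of one subject, put

$$\Gamma=m^{-1}\sum_jB(t_j)B(t_j)^{\mathsf T},\qquad Sy=\Gamma^{-1}m^{-1}\sum_jB(t_j)y_j.$$

If some eigenvalue of $\Gamma$ lies outside $[c_0/2,2/c_0]$, put $S=0$ instead. In both cases $SS^{\mathsf T}\preceq\sigma_0^2I$, where $\sigma_0^2=2/(c_0m)$. Define

$$\hat X^i_a=SY^i_a+\hat\tau(\sigma_0^2I-SS^{\mathsf T})^{1/2}N^i_a,\qquad\sigma=\hat\tau\sigma_0.\tag{8}$$

Here the $N_a^i$ are independently simulated standard normal vectors, whose purpose is to make the noise isotropic.

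### 3.3. Correction of the covariance operator

Let $\mathcal N$ be a maximal $(\sigma/n)$-separated subset of the ball of radius $n/\sigma$ in $V$. For $\sigma\le1$ and $n\ge2$, comparison of volumes gives $\log(2|\mathcal N|)\le CK\log(n/\sigma)$. Let $\hat Q$ minimize

$$\Delta(Q)=\max_{x\in\mathcal N}\Big|E_ng_x(\hat X)-\int G(x,y)\,Q(dy)\Big|\tag{9}$$

over the probability measures on $\mathcal N$. This is a finite linear program; if it has several solutions, take the one of least Euclidean norm. The estimator is

$$(\check\mu_1,\check\mu_2)=E_n\Phi(\hat X)+\int\Psi\,d\hat Q,\qquad\check\Sigma_{XX}=\check\mu_2-\check\mu_1\otimes\check\mu_1.\tag{10}$$

Without the integral, (10) is the estimator $\hat\Sigma_{XX}$ of [19].

### 3.4. Tuning parameters

Fix $\theta\in(1/(2s\nu),1)$. Let $K$ be the least multiple of $\lceil s\rceil$ that is at least $\min(r_n^{-1/s},n^\theta)$. Let $\ell=c_1\log n$, where the constant $c_1>0$ is given in the proof of Theorem 2. For large $n$, we have $1\le\ell\le K\le m^{2/3}$.

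## 4. Asymptotic results

Let $\tilde\Sigma_{XX}$ be the sample covariance operator of $\phi(X_1),\dots,\phi(X_n)$, which would be available if the curves were fully observed. Positive constants $C,c$ may now also depend on the fixed quantities in Section 3 and on the error law, but not on $n$, $m$ or $P\in\mathcal P$.

### 4.1. A bound for general curve estimates

The first theorem does not use the model (7) or the smoother (8).

**Theorem 1.** *Let Assumption 1 hold, and let $n\ge2$, $0<\sigma\le1$ and $1\le\ell\le n$. Suppose*

1. *(curve estimate) $\hat X_a=X_a^\circ+\sigma Z_a+e_a$, with all terms in $V$, where $Z_1,\dots,Z_n$ are i.i.d. standard normal and independent of $(X_1^\circ,\dots,X_n^\circ)$;*
2. *(moments) $E\|X_a^\circ-X_a\|\le b$, $E\|e_a\|\le\beta\sigma$ and $E\|X_a^\circ\|^2\le C$.*

*Then the estimator (10) satisfies*

$$E\|\check\Sigma_{XX}-\tilde\Sigma_{XX}\|_{\rm HS}\le C\{b^\nu+(\beta\sigma)^\nu+H^\nu n^{-1/2}+h^\nu(1+\Lambda)^{1/2}\},$$

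*where $\Lambda=e^{C_*\ell}(\log K)\big[\beta+\{K\log(n/\sigma)/n\}^{1/2}\big]$.*

For $\nu=1$ and $\beta=0$, the bound (1) is $b+H+n^{-1/2}$. When $\Lambda$ and $H$ are bounded, Theorem 1 replaces $H$ by $h$.

**Proof of Theorem 1.** Let $\bar X_a$ be the point of $\mathcal N$ nearest to $X_a^\circ$, with ties broken in a fixed order. Let $\bar Q$ be the empirical law of the $\bar X_a$, and put $\bar e_a=\hat X_a-\bar X_a-\sigma Z_a$. We have

$$\|\bar X_a-X_a^\circ\|\le\sigma/n+(\|X_a^\circ\|-n/\sigma)_+\le(\sigma/n)(1+\|X_a^\circ\|^2).$$

Hence $E\|\bar X_a-X_a\|\le b+C\sigma/n$ and $E\|\bar e_a\|\le\sigma(\beta+C/n)$. Note that $\sigma/n\le h$.

The difference $(\check\mu_1,\check\mu_2)-E_n\Phi(X)$ is the sum of the four terms

$$\begin{aligned}
I_1&=E_n[\Phi(\bar X)-\Phi(X)],& I_2&=E_n[\Phi(\hat X)-\Phi(\bar X+\sigma Z)],\\
I_3&=E_n[\Phi(\bar X+\sigma Z)-\Phi(\bar X)+\Psi(\bar X)],& I_4&=\int\Psi\,d(\hat Q-\bar Q).
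\end{aligned}$$

For $I_1$ and $I_2$, the Hölder property and Jensen's inequality give

$$E\|I_1\|+E\|I_2\|\le C\{b^\nu+(\beta\sigma)^\nu+h^\nu\}.$$

Given the $\bar X_a$, the summands of $I_3$ are independent and centered, with second moments at most $CH^{2\nu}$. Thus $E\|I_3\|\le CH^\nu n^{-1/2}$.

For $I_4$, the measure $\hat Q-\bar Q$ has total variation norm at most 2, and $\Delta(\hat Q)\le\Delta(\bar Q)$. By Lemma 2,

$$\begin{aligned}
\|I_4\|^2&=\iint\psi\,d(\hat Q-\bar Q)\,d(\hat Q-\bar Q)\\
&\le Ch^{2\nu}+4\max_{x\in\mathcal N}\Big|\int G(x,y)\,(\hat Q-\bar Q)(dy)\Big|\le Ch^{2\nu}+8\Delta(\bar Q).
\end{aligned}$$

Furthermore,

$$\Delta(\bar Q)\le ME_n\|\bar e\|+\max_{x\in\mathcal N}\big|E_n[g_x(\bar X+\sigma Z)-G(x,\bar X)]\big|.$$

Given the $\bar X_a$, each average in the maximum is a centered function of $(Z_1,\dots,Z_n)$ with Lipschitz constant at most $M\sigma n^{-1/2}$. By Gaussian concentration [3, Theorem 5.5], it is sub-Gaussian with variance factor $M^2\sigma^2/n$. Therefore

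$$E\Delta(\bar Q)\le M\sigma\big[\beta+C/n+\{2\log(2|\mathcal N|)/n\}^{1/2}\big]\le Ch^{2\nu}\Lambda,$$

and $E\|I_4\|\le Ch^\nu(1+\Lambda)^{1/2}$.

Since $\|\check\mu_1\|\le3L$ and $\|E_n\phi(X)\|\le L$, we have $\|\check\Sigma_{XX}-\tilde\Sigma_{XX}\|_{\rm HS}\le C\|I_1+I_2+I_3+I_4\|$. The four bounds now give the result. □

### 4.2. Convergence rate and asymptotic distribution

We now prove the main result, whose case $\nu=1$ is (2).

**Theorem 2.** *Under Assumptions 1 and 2, the estimator of Section 3 satisfies, for all large $n$ and all $P\in\mathcal P$,*

$$E\|\check\Sigma_{XX}-\tilde\Sigma_{XX}\|_{\rm HS}\le C(r_n^\nu+n^{-1/2-c}),$$

*and consequently*

$$E\|\check\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}\le C\big\{(m^2\log^3n)^{-\nu s/(4s+1)}+n^{-1/2}\big\}.$$

**Proof of Theorem 2.** We verify the conditions of Theorem 1 conditionally on subject 0. It suffices to treat one component of one subject, so we drop the indices $i$ and $a$.

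*The bias.* By Sobolev embedding, the Bramble–Hilbert lemma of integer or fractional order [7] and scaling, every interval $I\subset[0,1]$ satisfies

$$\inf_{\deg q<s}\ \sup_I|X-q|^2\le C|I|^{2s-1}|X|_{s,I}^2.\tag{11}$$

Here $|X|_{s,I}$ is the Sobolev seminorm on $I$. Its squares sum to at most $\|X\|_s^2$ over non-overlapping intervals.

For the regular schedule, $\|\Gamma-I\|\le CK/m$. For the random schedule, $E\Gamma$ has eigenvalues in $[c_0,1/c_0]$, and $\Gamma$ is block diagonal with blocks of fixed size. Each entry is an average of $m$ independent terms with absolute values and variances at most $CK$. By Bernstein's inequality, $P(S=0)\le CKe^{-cm/K}$.

Put $X^\circ=S(X(t_j))_{j\le m}$, and let $q$ be the piecewise polynomial supplied by (11). Suppose $S\ne0$. Then $S$ reproduces $q$, and the upper bound on $\Gamma$ shows that each interval contains at most $Cm/K$ time points. Hence

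$$\|X^\circ-q\|^2\le\sigma_0^2\sum_j\{X(t_j)-q(t_j)\}^2\le CK^{-2s}\|X\|_s^2.$$

The same bound holds for $\|X-q\|^2$. Including the event $S=0$, we obtain $E\|X^\circ-X\|^2\le CK^{-2s}$. Thus $E\|X^\circ\|^2\le C$, and we may take $b=CK^{-s}$.

*The noise.* For normal errors, put $\gamma=\varepsilon$. Otherwise, the theorem of Komlós, Major and Tusnády [12] couples the errors with i.i.d. standard normal variables $\gamma_j$ so that

$$E\max_{k\le m}\Big|\sum_{j\le k}(\varepsilon_j-\gamma_j)\Big|\le C\log m.$$

We make these couplings independently of one another, and of the curves, time points and simulated noise. Define $Z$ and $e$ by

$$\sigma Z=\hat\tau\{S\gamma+(\sigma_0^2I-SS^{\mathsf T})^{1/2}N\},\qquad e=\tau S(\varepsilon-\gamma)+(\tau-\hat\tau)S\gamma.$$

Then $\hat X=X^\circ+\sigma Z+e$. Given the curves, the time points and subject 0, the vectors $Z$ are independent and standard normal. This gives condition 1.

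Each entry of $B$ has supremum and total variation at most $CK^{1/2}$. Summation by parts in each of the $K$ coordinates yields $E\|S(\varepsilon-\gamma)\|\le CK(\log m)/m$. Also, $E\|S\gamma\|\le\sigma_0K^{1/2}$. Since $\sigma\asymp m^{-1/2}$, we may take

$$\beta=C\{Km^{-1/2}\log m+K^{1/2}|\hat\tau-\tau|\},$$

where the first term is absent for normal errors.

If the curve of subject 0 were zero, the statistic under the square root defining $\hat\tau$ would have mean $\tau^2$ and variance $O(1/m)$. Applying (11) with $\min(s,1)$ in place of $s$ gives

$$\sum_j\{X(t_{j+1})-X(t_j)\}^2\le C\|X\|_s^2.$$

The triangle inequality therefore gives $E|\hat\tau-\tau|\le Cm^{-1/2}$.

*The rate.* Recall that $K\le Cn^\theta$ and $K\le m^{2/3}$. If $s>3/4$, then $2/(4s+1)<1/2$, so $Km^{-1/2}\log m$ is bounded by a negative power of $m$. It follows that, for some $c'>0$ depending only on $s,\alpha,\theta$,

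$$E\beta+\{K\log(n/\sigma)/n\}^{1/2}\le Cn^{-c'}.$$

Choose $c_1=c'/(2C_*)$ in Section 3.4. Then $E\Lambda\to0$. Moreover,

$$h^4\le\frac{CK}{m^2\log^3n}\le Cr_n^4,\qquad\sigma\le Cr_n,\qquad H\le Cm^{-1/6},\qquad b^\nu\le C(r_n^\nu+n^{-\theta s\nu}).$$

Apply Theorem 1 and average over subject 0, using Jensen's inequality. Since $\theta s\nu>1/2$, the first assertion follows. The second follows because $\Phi$ is bounded, so that $E\|\tilde\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}\le Cn^{-1/2}$. □

**Corollary 1.** *Let Assumptions 1 and 2 hold for a fixed law $P$, and let the first $d$ eigenvalues of $\Sigma_{XX}$ be positive and simple. Then the first $d$ eigenvalues and suitably signed eigenfunctions of $\check\Sigma_{XX}$ converge at the rate $O_P(r_n^\nu+n^{-1/2})$. Suppose in addition that*

$$m(\log n)^{3/2}\big/n^{(4s+1)/(4s\nu)}\to\infty.$$

*Then $\sqrt n(\check\Sigma_{XX}-\Sigma_{XX})$ converges in distribution to the centered Gaussian element whose covariance is that of $\{\phi(X)-E\phi(X)\}^{\otimes2}$. The eigenvalues and eigenfunctions have the same limiting distributions as those of $\tilde\Sigma_{XX}$.*

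**Proof of Corollary 1.** A self-adjoint perturbation of norm $\epsilon$ moves a simple eigenvalue by at most $\epsilon$. It moves the suitably signed eigenfunction by at most $C\epsilon$ divided by the spectral gap [10, Section 5.1]. This gives the rate. The additional condition says that $r_n^\nu=o(n^{-1/2})$, so $\check\Sigma_{XX}-\tilde\Sigma_{XX}=o_P(n^{-1/2})$. The central limit theorem for $\tilde\Sigma_{XX}$ [19, Theorem 3] therefore transfers to $\check\Sigma_{XX}$. The last assertion follows by applying the perturbation bounds to these two operators. □

### 4.3. Minimax lower bound

The lower bound holds for each fixed kernel that satisfies the following condition.

**Assumption 3.** For some $c>0$ and every $u\in(0,1]$, the unit ball of $\mathfrak M_1$ contains a function $f_u$ with

$$f_u(0)\ge cu^\nu,\qquad0\le f_u(x)\le f_u(0)\exp(-\|x\|^2/u^2).$$

Assumptions 1 and 3 both hold for $\kappa_1(x,y)=\exp(-\|x-y\|^{2\nu})$ when $\nu<1$. When $\nu=1$, they hold for

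$$\kappa_1(x,y)=e^{-\|x-y\|^2}+\sum_{j\ge1}4^{-j}\exp\{-4^j(\|x\|^2+\|y\|^2)\}.\tag{12}$$

The series in (12) has the feature map $(2^{-j}\exp(-4^j\|x\|^2))_{j\ge1}$, which is Lipschitz because $\sup_{r\ge0}\sum_j4^jr^2\exp(-2\cdot4^jr^2)<\infty$.

To check Assumption 3, write either kernel as a mixture $\int\kappa^{(v)}\,\Xi(dv)$ of positive definite kernels with $\kappa^{(v)}(x,0)=e^{-v\|x\|^2}$. The measure $\Xi$ is the positive $\nu$-stable law in the first case. In the second, it has mass $4^{-j}$ at $4^j$ for $j\ge0$. In both cases, $\Xi[v,\infty)\ge cv^{-\nu}$ for $v\ge1$. Let $\kappa'$ be the part of the mixture over $v\ge u^{-2}$, and take $f_u=\kappa'(\cdot,0)/\kappa'(0,0)^{1/2}$. Since $\kappa_1-\kappa'$ is positive definite, $f_u$ has norm at most 1 in $\mathfrak M_1$ [1].

**Theorem 3.** *Let Assumptions 1–3 hold with normal errors. Then, for either schedule and all large $n$,*

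$$\inf_{\bar\Sigma}\ \sup_{P\in\mathcal P}\ P\big\{\|\bar\Sigma-\Sigma_{XX}\|_{\rm HS}\ge c(r_n^\nu+n^{-1/2})\big\}\ge1/4.$$

*The infimum is over all estimators, which may be randomized and may use $\tau$ and the density of the time points.*

Theorems 2 and 3 determine the minimax risk up to constants. By (12), the rate (2) cannot be improved under the kernel conditions of [19].

In the proofs, we set $X^2=\dots=X^p=0$ and so take $p=1$. Let $x_*$ be the constant function with $\|x_*\|_s=R/2$. For $K\le m^{2/3}$, let $\mathcal T_K\cong\mathbb R^K$ be the span of the first $K$ trigonometric basis functions. On this space, $\|x\|_s\le CK^s\|x\|$.

From now on, $\Gamma$ is the empirical Gram matrix of this basis. It equals $I$ for the regular schedule. For the random schedule, the matrix Chernoff inequality [22] gives $P(\|\Gamma\|>2/c_0)\le Ke^{-cm/K}$. Hence $\|\Gamma\|\le2/c_0$ for all subjects with probability tending to one.

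**Lemma 3.** *Let $\Pi_0,\Pi_1$ be compactly supported laws on $\mathcal T_K$, and put $\Pi=\Pi_0-\Pi_1$. For $l\in\{0,1\}$, let $P_l$ be the equal mixture of $\Pi_l$ and the point mass at $x_*$, with covariance operator $\Sigma_l$.*

*(i) Given the time points, the $L_1$-distance $d_1$ between the laws of one subject's measurements under $P_0$ and $P_1$, with normal errors, satisfies*

$$d_1^2\le\sum_{k\ge0}\frac{(m/\tau^2)^k}{k!}\iint(x^{\mathsf T}\Gamma y)^k\,\Pi(dx)\,\Pi(dy).$$

*(ii) Let condition 3 of Assumption 1 hold. Suppose that $\|\phi(0)-\phi(x_*)\|\ge c$, $\int\|x\|^2d\Pi_l\le C\epsilon^2$ and $\|\int\phi\,d\Pi\|\ge c\epsilon^\nu$. Then $\|\Sigma_0-\Sigma_1\|_{\rm HS}\ge c'\epsilon^\nu$ for some $c'>0$ and all small $\epsilon$.*

**Proof of Lemma 3.** Let $q_x$ be the density of the measurements given $X=x$. By the Cauchy–Schwarz inequality,

$$d_1^2\le\int\Big\{\int q_x\,\Pi(dx)\Big\}^2\Big/q_0.$$

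Since $\int q_xq_y/q_0=\exp(mx^{\mathsf T}\Gamma y/\tau^2)$, expanding the exponential proves (i).

For (ii), put $w_l=\int\phi\,d\Pi_l-\phi(x_*)$. Then $\Sigma_l-\frac14w_l\otimes w_l$ is half the covariance operator under $\Pi_l$. Its norm is therefore at most $\int\|\phi(x)-\phi(0)\|^2d\Pi_l\le C\epsilon^{2\nu}$. Also,

$$\|w_0\otimes w_0-w_1\otimes w_1\|_{\rm HS}\ge2^{-1/2}\|w_0-w_1\|\,\|w_0+w_1\|.$$

The first norm on the right is at least $c\epsilon^\nu$. The second is at least $2\|\phi(0)-\phi(x_*)\|-C\epsilon^\nu$. This proves (ii). □

We use Le Cam's two-point bound [23, Chapter 2] in the following form. Suppose two laws of the data are within total variation distance $1/2$. Then, under one of them, any estimator errs by at least half the distance between the two parameters with probability at least $1/4$.

**Proof of Theorem 3.** Let $D=\lceil\log n\rceil$, $K=\lceil r_n^{-1/s}\rceil$ and $\epsilon=c_2r_n$, with $c_2$ small. For integers $-3D<j\le3D$, define

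$$\vartheta_j=\frac{\pi j}{3D},\qquad\varrho_j=D\epsilon\,|\sin(\vartheta_j/2)|,\qquad\omega_j=\Big\{\frac{\sin(D\vartheta_j/2)}{D\sin(\vartheta_j/2)}\Big\}^4,\qquad\omega_0=1.$$

The $\omega_j$ are values of the Jackson kernel. For $j\ne0$, we have $\omega_j\le(3/j)^4$ and $\epsilon|j|/3\le\varrho_j\le\epsilon|j|$.

For $0\le k\le D$, the product $\omega_j\varrho_j^{2k}$ is a trigonometric polynomial in $\vartheta_j$ of degree at most $2(D-1)+k<3D$. Since $(-1)^j=e^{3\mathrm iD\vartheta_j}$, discrete orthogonality gives

$$\sum_j(-1)^j\omega_j\varrho_j^{2k}=0,\qquad0\le k\le D.\tag{13}$$

In particular, the even and odd weights have the same sum $\Omega\in[1,C]$.

Let $U$ be uniform on the unit sphere of $\mathcal T_K$. Let $\Pi_0$ be the law of $\varrho_jU$, where an even index $j$ is drawn independently with probability $\omega_j/\Omega$. Define $\Pi_1$ likewise with odd indices. Then $\int\|x\|^2d\Pi_l\le C\epsilon^2$, so $P_0,P_1\in\mathcal P$ if $c_2$ is small.

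We first separate the operators. The law $\Pi_0$ has mass $1/\Omega$ at zero, whereas $\Pi_1$ is supported on $\|x\|\ge\epsilon/3$. For $u=\epsilon/\{3(\log2\Omega)^{1/2}\}$, Assumption 3 gives

$$\Big\|\int\phi\,d\Pi\Big\|\ge\int f_u\,d\Pi\ge\frac{f_u(0)}{2\Omega}\ge c\epsilon^\nu.$$

Moreover, $\phi(0)\ne\phi(x_*)$, because $f_1(x_*)<f_1(0)$. By Lemma 3(ii), $\|\Sigma_0-\Sigma_1\|_{\rm HS}\ge cr_n^\nu$.

We next compare the laws of the data. In Lemma 3(i), the odd terms vanish by symmetry, and the even terms of order at most $2D$ vanish by (13). For an independent copy $U'$ of $U$,

$$E(U^{\mathsf T}\Gamma U')^{2k}\le\|\Gamma\|^{2k}EU_1^{2k}\le\|\Gamma\|^{2k}\frac{(2k)!}{k!\,(2K)^k}.$$

Suppose $\|\Gamma\|\le2/c_0$. Using $\varrho_j\le D\epsilon$ and $k!\ge(k/e)^k$, we get

$$d_1^2\le\sum_{k>D}\frac1{k!}\Big(\frac{Cm^2D^4\epsilon^4}K\Big)^k\le\sum_{k>D}\Big(\frac{Cm^2D^3\epsilon^4}K\Big)^k\le\sum_{k>D}(Cc_2^4)^k\le16^{-D}$$

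for small $c_2$. The total variation distance for the whole sample is thus at most $(n+1)4^{-D}+o(1)$, which tends to zero. Le Cam's bound gives the term $r_n^\nu$.

Finally, the law with mass $q$ at $x_*$ and $1-q$ at zero has covariance operator $q(1-q)\{\phi(0)-\phi(x_*)\}^{\otimes2}$. Take $q=1/4$ and $q=1/4+cn^{-1/2}$. Even for fully observed curves, the Kullback–Leibler divergence between the two samples is at most $Cc^2$. For small $c$, Pinsker's inequality and Le Cam's bound give the term $n^{-1/2}$. □

### 4.4. Necessity of the correction and of nesting

The last theorem shows that $\delta_n$ reappears if either ingredient of Theorem 2 is removed. Its kernels depend on $n$, but their constant $L$ does not.

**Theorem 4.** *Let Assumption 2 hold with normal errors. There are $L,c>0$ such that the following hold for all large $n$.*

*(i) Some kernel satisfying Assumption 1 has*

$$\sup_{P\in\mathcal P}E\|\hat\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}\ge c\delta_n^\nu$$

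*whenever each $\hat X_a$ is computed from the data of subject $a$ by a common, possibly randomized, rule.*

*(ii) For some kernel satisfying conditions 2 and 3 of Assumption 1, the same lower bound holds for every estimator.*

**Proof of Theorem 4.** Let $K=\lceil m^{1/(2s+1)}\rceil$ and $\epsilon=c_3\delta_n$, so that $m\epsilon^2\le c_3^2K$. By comparison of volumes, the ball of radius $\epsilon$ in $\mathcal T_K$ contains $2^K$ points $x_j$ at mutual distances at least $\epsilon/2$. For small $c_3$, every law on these points and $x_*$ belongs to $\mathcal P$.

For (i), let $u=c_4\epsilon$ and

$$\kappa_1(x,y)=e^{-\|x-y\|^2}+u^{2\nu}e^{-\|x-y\|^2/u^2}.$$

Assumption 1 holds with a fixed $L$, because $1-e^{-z}\le z^\nu$ for $z\ge0$.

The open balls $B_j\subset\mathscr H$ with centers $x_j$ and radius $\epsilon/4$ are disjoint. The Kullback–Leibler divergence between one subject's data under any two of the $x_j$ is at most $Cc_3^2K$. By Fano's inequality [23], the average over $j$ of $P(\hat X\in B_j\mid X=x_j)$ is at most $Cc_3^2+1/K$. The average of $P(\hat X\in B_j\mid X=x_*)$ is at most $2^{-K}$. Hence there is a $j$ such that $P(\hat X\in B_j)\le Cc_3^2+o(1)$ when $X$ is uniform on $\{x_j,x_*\}$.

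The functions $f=u^\nu e^{-\|\cdot-x_j\|^2/u^2}$ and $g=e^{-\|\cdot-x_j\|^2}$ lie in the unit ball of $\mathfrak M_1$, and

$$\langle f,\Sigma_{XX}g\rangle=u^\nu\{(1-e^{-\|x_*\|^2})/4+o(1)\}.$$

On the other hand, $f\ge0$ and $0\le g\le1$, so

$$E|\langle f,\hat\Sigma_{XX}g\rangle|\le Ef(\hat X)\le u^\nu\{Cc_3^2+e^{-1/(16c_4^2)}+o(1)\}.$$

Taking $c_3$ and $c_4$ small proves (i).

For (ii), let $D=\lfloor K/10\rfloor$. The polynomials of degree at most $D$ on $\mathcal T_K$ form a space of dimension

$$\binom{K+D}D\le(11e)^{K/10}<2^K.$$

Some nonzero signed measure on the $x_j$ therefore annihilates all of them. Its normalized positive and negative parts $\Pi_0,\Pi_1$ have disjoint supports. When $\|\Gamma\|\le2/c_0$ and $c_3$ is small, Lemma 3(i) gives

$$d_1^2\le4\sum_{k>D}(Cm\epsilon^2)^k/k!\le16^{-D}.$$

Since $D/\log n\to\infty$, the total variation distance for the whole sample tends to zero.

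Now put

$$f(x)=\{\epsilon/2-\operatorname{dist}(x,\operatorname{supp}\Pi_0)\}_+^\nu,\qquad\kappa_1(x,y)=e^{-\|x-y\|^2}+f(x)f(y).$$

This kernel satisfies conditions 2 and 3 with a fixed $L$, and its Gaussian part gives $\|\phi(0)-\phi(x_*)\|\ge c$. The function $f$ has norm at most 1, and $\int f\,d\Pi=(\epsilon/2)^\nu$. Lemma 3(ii) and Le Cam's bound finish the proof. □

## 5. Conclusion

For bounded, Lipschitz, nested kernels, the covariance operator of NAFPCA can be estimated at a polynomially smaller cost in discretization error than that of recovering the individual curves. Under Assumption 2, the minimax rate over these kernels is $(m^2\log^3n)^{-s/(4s+1)}+n^{-1/2}$. The same argument gives the exact rate for each kernel $\exp(-\|x-y\|^{2\nu})$ with $1/(2s)<\nu<1$.

Several questions remain open. The linear program (9) has size exponential in $K$, so our results concern statistical accuracy and do not supply a fast algorithm. The tuning uses $s$. We have not treated $s\nu\le1/2$, or non-normal errors with $s\le3/4$. Finally, for a particular smooth kernel such as the Gaussian radial basis function, Theorem 2 is only an upper bound.
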